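# ONE LEVEL SET OF ENTROPY DETERMINES A MODEL OF INSTANCE-INDEPENDENT LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If label noise is added to a dataset until a discriminator mistakes it for a randomly labeled one, how much does the stopping point reveal about the noise that was already there? We answer this question for a discriminator that compares the entropy of its input with a fixed but unknown threshold. When the added noise level may depend on the label, the stopping points form a hypersurface. We prove that any piece of it, however small, determines the noise transition matrix, the class proportions and the threshold, up to the names of the true classes. Even an arc in a generic two-parameter family suffices. No rank condition is needed. For $k$ classes, $k^2+1$ stopping points are enough, and on a dataset of $N$ instances, $O(N)$ yes/no answers recover the confusion matrix *exactly*. If arbitrary relabeling matrices are allowed and $k\ge4$, an invertible transition matrix is determined even when the discriminator uses an unknown non-quadratic proxy for entropy.

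## 1 INTRODUCTION

Instance-independent label noise in a dataset $\mathcal D$ is described by a transition matrix $Q_{\mathcal D}$. Noisy labels alone do not identify this matrix. Estimators therefore rely on extra structure, such as anchor points (Patrini et al., 2017), neighbors that share a true class (Zhu et al., 2021), or repeated labels (Liu et al., 2023). See de Juan et al. (2026) for recent performance guarantees.

Anonymous (n.d.) proposed a different resource: a discriminator that recognizes datasets of nearly maximum entropy. One changes a fraction $\alpha_j$ of the labels equal to $j$, and increases $\alpha$ until the discriminator accepts. The experiments in that paper use only vectors $\alpha$ with equal entries, and take the shape of $Q_{\mathcal D}$ from a separately computed prior. The guarantee stated there for a fixed dataset (Corollary B.15) leaves a positive error, however many datasets are synthesized.

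This leaves open what the discriminator itself knows. It reports only on which side of one level set its input lies, and a trained discriminator does not say which level that is. *Does a single level set of entropy, at an unknown height, determine the noise model?*

The closest earlier results that we know use richer observations. Thakor et al. (2016) characterize a distribution by the numerical entropies of many auxiliary variables. Aggarwal et al. (2021) infer labels from numerical log-loss scores, with queries tailored to individual instances. Fefferman (1994) recovers a neural network from the complex singularities of its whole output function. Lowd & Meek (2005) recover a linear classifier by searching for its boundary. We also search for a boundary, but ours lies in a space of dimension $k$, or even $2$, and has to encode $k^2$ unknowns.

We prove the following.

- Any piece of the level set determines the noise model, among all models with finitely many true classes. So does an arc in a generic plane containing the equal-entry vectors (Theorem 2.2).
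- Almost any $k^2+1$ stopping points determine the model with Lipschitz stability (Theorem 2.3), whereas $k^2-1$ do not suffice.
- With high probability, $O(N)$ answers give the exact number of instances of each class that carry each label. This order is optimal when the added noise levels stay away from zero (Theorem 2.4).
- For $k\ge4$ and general relabelings, the notion of entropy used by the discriminator need not be known (Theorem 3.1).

We use the definitions of Anonymous (n.d.), but none of its theorems.

## 2 THRESHOLD SURFACES AND WHAT THEY DETERMINE

### 2.1 Entropy of $\alpha$-increment datasets

Let the labels be $1,\dots,k$, with $k\ge2$. A *noise model* is a probability measure $\mu=\sum_{i=1}^m\pi_i\delta_{q_i}$, where $\pi_i>0$ and $q_1,\dots,q_m$ are distinct probability vectors in $\mathbb R^k$. For a dataset, the $q_i$ are the rows of $Q_{\mathcal D}$, the $\pi_i$ are the class proportions, and the entropy is
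$$H(\mathcal D)=-\sum_{i,j}\pi_iq_{ij}\log q_{ij}.$$
Passing to $\mu$ forgets the names of the true classes and merges classes with equal rows. Entropy can detect neither. We call $\mu$ *regular* if $m\ge2$ and every label has positive probability.

Put $\beta_j=1-\frac{k}{k-1}\alpha_j$. We form the $\alpha$-increment dataset by treating the instances independently: a given label $j$ is kept with probability $\beta_j$, and is otherwise redrawn uniformly from all $k$ labels. (Anonymous (n.d.) relabels an exact fraction. The expected transition matrix is the same, and only Theorem 2.4 depends on this choice.) Thus $\beta=\mathbf 1$ gives $\mathcal D$, and $\beta=0$ gives a uniformly labeled baseline dataset.

The relabeling matrix is $M_\beta=\operatorname{diag}(\beta)+\frac1k(\mathbf 1-\beta)\mathbf 1^\top$. Define
$$\ell_{q,j}(\beta):=(qM_\beta)_j=\tfrac1k+\beta_jq_j-\tfrac1k\langle\beta,q\rangle,\qquad H_\mu(\beta):=-\sum_{i,j}\pi_i\,\ell_{q_i,j}(\beta)\log\ell_{q_i,j}(\beta).$$
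Every $\ell_{q,j}$ is positive on the cube $B:=(0,1)^k$.

**Definition 2.1.** The *discriminator with threshold $c$* accepts a dataset if and only if its entropy is at least $c$. Its *threshold surface* is $\Sigma(\mu,c):=\{\beta\in B:H_\mu(\beta)=c\}$.

If $\mu$ is regular, $H_\mu$ has negative derivative along every ray leaving $0$ (Lemma A.1). So $\Sigma(\mu,c)$ is an analytic hypersurface transverse to these rays. It meets the diagonal whenever $H(\mathcal D)<c<\log k$.

### 2.2 Why one level set can be enough

The term $\ell_{q,j}\log\ell_{q,j}$ is singular on the hyperplane $\ell_{q,j}=0$, and this hyperplane determines $q$. Hence the whole function $H_\mu$ determines $\mu$. A piece of one level set is far from those hyperplanes, and two different analytic functions can easily share it.

What prevents this here is the independence of the logarithms. We shall show that every polynomial relation among the $\beta_j$ and the $\log\ell_{q,j}$ that holds on the piece is a multiple of its defining equation. A second model with the same piece would supply such a relation.

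### 2.3 Rigidity of threshold surfaces

**Theorem 2.2.** *Let $\mu$ be regular. Let $S$ be a nonempty relatively open subset of either*

*(i) the surface $\Sigma(\mu,c)$, or*

*(ii) the curve $\Sigma(\mu,c)\cap\operatorname{span}(\mathbf 1,b)$, where $b$ lies outside a finite union of hyperplanes that depends only on $\mu$.*

*If $\mu'$ is any noise model and $S\subseteq\Sigma(\mu',c')$, then $\mu'=\mu$ and $c'=c$.*

The number of rows is not assumed known. The rows may be linearly dependent and may have zero entries.

### 2.4 An exact estimator for $Q_{\mathcal D}$

We now assume that there are $k$ true classes. For a nonnegative matrix $W$ with row sums $W_{i+}$, put
$$\mathsf H(W):=-\sum_{i,j}W_{ij}\log(W_{ij}/W_{i+}).$$
A dataset of size $N$ whose confusion matrix of counts is $W$ has entropy $\mathsf H(W)/N$.

Let $\Theta$ be the compact $k^2$-dimensional set of pairs $\theta=(P,c)$, where $P=(\pi_iq_{ij})$ is a $k\times k$ joint probability matrix and $0\le c\le\log k$. Let $\operatorname{dist}$ be the $\ell^1$ distance on $\Theta$, minimized over row permutations. Write
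$$\Psi_\beta(\theta):=\mathsf H(PM_\beta)-c.$$
We call $\theta$ *regular* if $P$ has no zero row, no zero column and no two proportional rows, and $\mathsf H(P)<c<\log k$. The set $V:=\{v\in B:\Psi_v(\theta)<0\}$ is then open and nonempty. For $v\in V$, the segment from $v$ to $0$ crosses the threshold surface at a unique *stopping point* $x(v)$. Put $r:=k^2+1$.

**Theorem 2.3.** *Let $\theta$ be regular. For almost every $(v_1,\dots,v_r)\in V^r$ there is a constant $C$ such that*
$$\operatorname{dist}(\theta',\theta'')\le C\max_{s\le r}|\Psi_{y_s}(\theta')-\Psi_{y_s}(\theta'')|\tag{1}$$
*for all $\theta'\in\Theta$, all $\theta''\in\Theta$ sufficiently near $\theta$, and all $y_s$ sufficiently near $x(v_s)$.*

In particular, the $r$ stopping points determine $\theta$ up to row order.

On a finite dataset the answers are random. Let $A_N(\theta';y)$ be the probability that a dataset with confusion matrix $NP'$, relabeled with parameter $\beta=y$, has entropy at least $c'$. This is a finite sum that can be computed without the discriminator.

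**Algorithm 1** (Recovery of the confusion matrix)

*Require:* directions $v_1,\dots,v_r$ and an integer $T$. Every query uses a fresh relabeling.

1. For each $s$, perform $\lceil\frac12\log_2N\rceil$ steps of bisection on the segment $[0,v_s]$, treating $0$ as accepted and $v_s$ as rejected. Let $y_s$ be the midpoint of the final interval.
2. Query each $y_s$ a further $T$ times. Let $\hat A_s$ be the fraction of acceptances.
3. Return $NP'$, where $\theta'=(P',c')$ minimizes $\max_s|A_N(\theta';y_s)-\hat A_s|$ over all $\theta'\in\Theta$ with $NP'$ integral.

**Theorem 2.4.** *Let $\theta=(P,c)$ be regular, and let the discriminator have threshold $c$. Let $\mathcal D_N$ be datasets of size $N$ with confusion matrices $NP_N$, where $P_N\to P$.*

*(i) For almost every $(v_1,\dots,v_r)\in V^r$ and every $\varepsilon>0$, there is $K$ with the following property. For all large $N$ and all $T\ge KN$, Algorithm 1 returns $NP_N$, up to row order, with probability at least $1-\varepsilon$.*

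*(ii) Fix $\eta>0$. Suppose a procedure chooses parameters $\beta\in[0,1-\eta]^k$ adaptively and sees only the answers. If it recovers the confusion matrix up to row order with probability at least $2/3$, both for $\mathcal D_N$ and for each dataset obtained from it by exchanging two correct labels, then it needs $\Omega(N)$ answers.*

## 3 DISCRIMINATORS BASED ON A PROXY FOR ENTROPY

The discriminators of Anonymous (n.d.) use local intrinsic dimensionality, averaged over instances, as a proxy for entropy. Suppose that each instance's contribution to such an average depends only on its true class and on the label distribution within that class. After relabeling by a stochastic matrix $M$, the score is then
$$F(M)=\sum_{i=1}^kf_i(q_iM),\tag{2}$$
where the functions $f_i$ are unknown and may differ between classes. Let $\mathcal M$ be the set of $k\times k$ row-stochastic matrices with positive entries. We call (2) a *local score for $Q$* if each $f_i$ is real-analytic on the open simplex.

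**Theorem 3.1.** *Let $k\ge4$, and let $F$ be a local score for an invertible matrix $Q$. Assume that each $f_i$ has everywhere nonsingular Hessian and is not a quadratic polynomial. Let $\tilde F$ be any nonconstant local score for any $k\times k$ stochastic matrix $\tilde Q$. If $F$ and $\tilde F$ are both constant on a piece of smooth hypersurface in $\mathcal M$, then $\tilde F=\lambda F+\mathrm{const}$ for some $\lambda\ne0$, and $\tilde Q=Q$ up to row order.*

So the unknown functions, although infinite-dimensional, cannot compensate for a wrong transition matrix.

## 4 EXAMPLES

**Equal noise levels.** Since $\ell_{q,j}(t\mathbf 1)=\frac1k+t(q_j-\frac1k)$, the entropy along the diagonal is unchanged when the entries within each row are permuted. For $k\ge3$ balanced classes, the pairwise flips $i\to i+1$ and $i\to i-1$ at the same rate have the same label frequencies, and the same diagonal stopping point for every threshold. The second parameter in Theorem 2.2(ii) is therefore necessary.

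**Too few stopping points.** With $k^2-1$ directions, the positions of the stopping points define a smooth map from a $k^2$-dimensional open set to $\mathbb R^{k^2-1}$. On a dense open subset it has locally constant rank, so its fibers contain curves. The matrix $P$ varies along these curves, because $P$ and one stopping point determine $c$.

**Gini impurity.** For balanced classes and $f_i(p)=(1-\|p\|_2^2)/k$, the score is $1-\|QM\|_F^2/k$. Let $k\ge3$, let $Q$ be invertible with positive entries, and let $O\neq I$ be a small rotation fixing $\mathbf 1$. Then $OQ$ is a different stochastic matrix with the same score for every $M$. Quadratic scores must therefore be excluded from Theorem 3.1.

**Very strict discriminators.** The matrices $Q$ and $OQ$ also give $H_\mu$ the same quadratic Taylor polynomial at $0$. For $c=\log k-\delta$, their stopping points on a fixed ray have size of order $\sqrt\delta$ and differ by $O(\delta)$. Moving the threshold toward maximum entropy makes these models harder to separate.

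## 5 CONCLUDING REMARKS

A discriminator that thresholds entropy contains the entire noise model, and no prior or calibration is needed to extract it. It is enough to let the added noise vary between labels.

Our theorems take such a discriminator as given. We do not prove that a trained network satisfies Definition 2.1 or (2), and building one requires features that carry information about the true classes. The constants in Theorems 2.3 and 2.4 depend on the model and the directions, and we do not bound them explicitly. We do not know whether Theorem 2.2 extends to measures $\mu$ with infinite support, which would describe instance-dependent noise.

## REFERENCES

A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan, and N. Teissier. Label inference attacks from log-loss scores. *ICML*, 2021.

Anonymous. An information-theoretic framework for learning models of instance-independent label noise. Manuscript under double-blind review, n.d.

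J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93, 1971.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

M. W. Birch. Maximum likelihood in three-way contingency tables. *J. Roy. Statist. Soc. B*, 25, 1963.

X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10, 1994.

R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16, 1970.

F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 4, 1938.

Y. Liu, H. Cheng, and K. Zhang. Identifiability of label noise transition matrix. *ICML*, 2023.

D. Lowd and C. Meek. Adversarial learning. *KDD*, 2005.

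G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 2002.

C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36, 1965.

S. Thakor, T. Chan, and A. Grant. Characterising probability distributions via entropies. *ISITA*, 2016.

J. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 1985.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

Z. Zhu, Y. Song, and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.

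## APPENDIX

- Section A proves the rigidity of threshold surfaces.
- Section B treats finitely many stopping points and finite datasets.
- Section C treats unknown scores.

## A PROOF OF RIGIDITY

### A.1 The affine functions $\ell_{q,j}$

**Lemma A.1.** *(i) Each $\ell_{q,j}$ is nonconstant. We have $\ell_{q,j}=\ell_{q',j'}$ if and only if $q=q'$ and either $j=j'$ or $q_j=q_{j'}=0$.*

*(ii) If $\mu$ is regular, the map $\beta\mapsto(\ell_{q_i,j}(\beta))_{i,j}$ is injective, and $\frac{d}{dt}H_\mu(t\beta)<0$ for $\beta\in B$ and $0<t\le1$.*

*Proof.* (i) The coefficient of $\beta_t$ in $\ell_{q,j}$ is $q_t(\delta_{tj}-1/k)$. This gives the first claim and the case $j=j'$. If $j\ne j'$, comparing signs at $t=j$ and $t=j'$ forces both vectors to vanish there. The remaining coefficients give $q=q'$.

(ii) If $\beta$ is in the kernel of the linear part, then $\beta_jq_{ij}=s_i$ is independent of $j$. If some $s_i\ne0$, all $\beta_j$ are nonzero and every row is proportional to $(1/\beta_j)_j$, contradicting $m\ge2$. So every $s_i$ is zero. Each label occurs, so $\beta=0$.

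It follows that the Hessian $-\sum\pi_i(d\ell_{q_i,j})^2/\ell_{q_i,j}$ of $H_\mu$ is negative definite. The gradient vanishes at $0$, which gives the last claim. □

### A.2 Algebraic relations on a level set

We use the following case of Ax (1971, Theorem 3).

**Theorem A.2 (Ax).** *Let $y_1,\dots,y_p$ be real-analytic functions on a ball, and suppose no nontrivial rational linear combination of them is constant. Then the transcendence degree of $\mathbb R(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ over $\mathbb R$ is at least $p$ plus the generic rank of the Jacobian of $(y_1,\dots,y_p)$.*

Let $\mu$ be regular, let $E\subseteq\mathbb R^k$ be a linear subspace of dimension $d\ge2$, and let $S$ be nonempty and open in $\Sigma(\mu,c)\cap E$. Let $\ell_1,\dots,\ell_n$ be distinct nonconstant affine functions on $E$, positive on $S$ and equal to $1/k$ at $0$. Assume that they include all nonconstant restrictions $\ell_{q_i,j}|_E$. Collecting terms, we have on $E$
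$$H_\mu-c=h-\sum_{a=1}^nw_a\ell_a\log\ell_a,$$
with constants $h\in\mathbb R$ and $w_a\ge0$.

**Proposition A.3.** *Suppose $g_0,\dots,g_n$ are affine functions on $E$ such that $g_0-\sum_ag_a\log\ell_a$ vanishes on $S$. Then there is $\lambda\in\mathbb R$ with $g_0=\lambda h$ and $g_a=\lambda w_a\ell_a$ for all $a\ge1$.*

*Proof.* Shrink $S$ so that it is parametrized analytically by a ball of dimension $d-1$. We work in the fraction field of the analytic functions on $S$. Let $K$ be the subfield generated over $\mathbb R$ by linear coordinates on $E$, and put $y_a=\log\ell_a$.

Reorder so that $y_1,\dots,y_p$ is a basis for the rational span of the $y_a$ modulo constants. Then $y_a=\gamma_a+\sum_{s\le p}m_{as}y_s$, with $\gamma_a\in\mathbb R$ and $m_{as}\in\mathbb Q$. The Jacobian of $(y_1,\dots,y_p)$ has the same rank as that of $(y_1,\dots,y_n)$, which is $d-1$ by Lemma A.1(ii). Since $e^{y_s}\in K$, Theorem A.2 gives
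$$\operatorname{trdeg}_{\mathbb R}K(y_1,\dots,y_p)\ge p+d-1.\tag{3}$$

*Step 1: no nonzero polynomial on $E$ vanishes on $S$.* Otherwise $\operatorname{trdeg}_{\mathbb R}K\le d-1$, and (3) shows that $y_1,\dots,y_p$ are algebraically independent over $K$. On $S$, the equation $H_\mu=c$ reads
$$\sum_{s\le p}\Big(\sum_am_{as}w_a\ell_a\Big)y_s=h-\sum_a\gamma_aw_a\ell_a.$$
Hence $\sum_am_{as}w_a\ell_a=0$ on $S$ for every $s$. For any $x,x'\in S$, it follows that
$$\sum_aw_a\big(\ell_a(x)-\ell_a(x')\big)\big(y_a(x)-y_a(x')\big)=\sum_s\big(y_s(x)-y_s(x')\big)\sum_am_{as}w_a\big(\ell_a(x)-\ell_a(x')\big)=0.$$
We conclude as in the uniqueness argument for log-linear models (Birch, 1963). Every term on the left is nonnegative, so $\ell_a(x)=\ell_a(x')$ whenever $w_a>0$. Lemma A.1(ii) gives $x=x'$, which contradicts $\dim S\ge1$.

*Step 2: $p=n$.* A relation $\prod_a\ell_a^{n_a}=\mathrm{const}$ on $S$, with integer exponents, holds identically on $E$ by Step 1. The $\ell_a$ are pairwise non-proportional irreducible polynomials, so all $n_a$ are zero.

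*Step 3.* Consider the polynomial ring in the $d$ coordinates and $n$ further variables $X_a$. Let $\mathfrak p$ be the prime ideal of polynomials that vanish on $S$ after substituting $X_a=y_a$. By (3) and Step 2, $\mathfrak p$ has height at most one. It contains
$$R=h-\sum_aw_a\ell_aX_a.$$
At least two $w_a$ are positive, by Lemma A.1(ii) and $d\ge2$. So $R$ has degree one in $X$ and its coefficients have no common factor. Hence $R$ is irreducible and $\mathfrak p=(R)$.

The polynomial $g_0-\sum_ag_aX_a$ lies in $\mathfrak p$ and has degree at most $2=\deg R$. It is therefore a constant multiple of $R$. □

### A.3 Proof of Theorem 2.2

Take $E=\mathbb R^k$ in case (i) and $E=\operatorname{span}(\mathbf 1,b)$ in case (ii). List the nonconstant restrictions of the affine functions of both models, and let $w_a$ and $w'_a$ be their weights. Proposition A.3, applied to $H_{\mu'}-c'$, gives $w'_a=\lambda w_a$.

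(i) Both lists of weights sum to $k$, so $\lambda=1$. If $q_j>0$, Lemma A.1(i) shows that the weight of $\ell_{q,j}$ is the mass of $q$. Thus $\mu'=\mu$, and then $c'=c$.

(ii) Let $\mathcal R$ be the finite set of probability vectors each of whose entries is either $1/k$ or an entry of some $q_i$. Require that $b\notin\mathbb R\mathbf 1$, and that the distinct functions $\ell_{q,j}$ with $q\in\mathcal R$ take distinct values at $b$, none equal to $1/k$. These conditions hold outside finitely many hyperplanes.

Since $w'_a=\lambda w_a$, the restriction of each function of $\mu'$ is either the constant $1/k$ or the restriction of a function of $\mu$. Evaluating at $\mathbf 1$, where $\ell_{q,j}(\mathbf 1)=q_j$, shows that all rows of $\mu'$ lie in $\mathcal R$. By the choice of $b$, restriction to $E$ neither merges the functions of the two models nor makes any of them constant. The argument for (i) now applies. □

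## B PROOF OF EXACT RECOVERY

Fix a regular $\theta=(P,c)$. The map $v\mapsto x(v)$ is a submersion into the threshold surface, so it sends open sets to open sets.

All sets below are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use three standard facts about definable sets (van den Dries, 1998, Chapter 4). A set with empty interior has positive codimension and measure zero. Projections do not increase dimension. The dimension of a family is at most that of its base plus the largest dimension of a fiber.

### B.1 Proof of Theorem 2.3

The dimension count follows Sontag (2002). Suppose $\operatorname{dist}(\theta',\theta)>0$. By Theorem 2.2(i), the set
$$Z_{\theta'}=\{v\in V:\Psi_{x(v)}(\theta')=0\}$$
has empty interior. The set of tuples $(\theta',v_1,\dots,v_r)$ with all $v_s\in Z_{\theta'}$ therefore has dimension at most $k^2+r(k-1)=rk-1$. Its projection to $V^r$ is null. So for almost all directions, the map $\theta'\mapsto(\Psi_{x(v_s)}(\theta'))_s$ vanishes only at the row permutations of $\theta$.

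Next, $\Psi_\beta$ is analytic near $\theta$, because $PM_\beta$ has positive entries. Its derivative in a direction $(\Delta,\gamma)$, where $\sum\Delta_{ij}=0$, is
$$-\gamma-\sum_{i,j}(\Delta M_\beta)_{ij}\log\ell_{q_i,j}(\beta).$$
Suppose this vanishes on an open piece of the surface. For each $i$, choose $j$ with $q_{ij}>0$. Proposition A.3 and Lemma A.1(i) give $(\Delta M_\beta)_{ij}=\lambda(PM_\beta)_{ij}$ for all $\beta$, with one common $\lambda$. Comparing coefficients of $\beta_t$ yields $\Delta=\lambda P$. Summing entries gives $\lambda=0$, so $\Delta=0$ and $\gamma=0$.

The same dimension count, now over nonzero $(\Delta,\gamma)$, shows that our map has injective derivative at $\theta$ for almost all directions.

By continuity of the derivative, (1) holds for $\theta',\theta''$ in a small ball about $\theta$ and $y_s$ near $x(v_s)$. By symmetry, it also holds for $\theta'$ in the row permutations of that ball. For all other $\theta'$, compactness bounds $\max_s|\Psi_{x(v_s)}(\theta')|$ away from zero. Then (1) holds for these too, after shrinking the neighborhoods for $\theta''$ and $y_s$ and increasing $C$. □

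### B.2 Fluctuations of the entropy

Let $W$ be the confusion matrix after relabeling any dataset of size $N$ with $\beta\in[0,1-\eta]^k$. Every entry of $M_\beta$ is at least $\eta/k$. If $p_0$ has entries at least $\eta/k$, the Shannon entropies of $p_0$ and any $p$ differ by at most $C\|p-p_0\|_1$. Applying this to each row gives $|\mathsf H(W)-\mathsf H(\mathbb EW)|\le C\|W-\mathbb EW\|_1$. Hoeffding's inequality then yields
$$\Pr\big(|\mathsf H(W)-\mathsf H(\mathbb EW)|\ge u\sqrt N\big)\le Ce^{-u^2/C},\tag{4}$$
where $C$ depends only on $k$ and $\eta$.

For $x\in B$, put $a_{ij}(x)=-\log\ell_{q_i,j}(x)$. Call $x$ *nonlattice* if the differences $a_{ij}(x)-a_{ij'}(x)$ generate a dense subgroup of $\mathbb R$.

**Lemma B.1.** *The point $x(v)$ is nonlattice for almost every $v\in V$.*

*Proof.* For $i=1,2$, choose $j$ with $q_{ij}>0$ and $j'\ne j$, and put $\xi_i=a_{ij}-a_{ij'}$. The four affine functions involved are distinct. For integers $(n_1,n_2)\ne(0,0)$, Proposition A.3 shows that $n_1\xi_1+n_2\xi_2$ vanishes on no open piece of the surface, since a nonzero constant is not a multiple of any $\ell_a$. So outside a countable union of null sets, $\xi_1(x(v))$ and $\xi_2(x(v))$ are linearly independent over $\mathbb Q$. □

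The next lemma adapts the Fourier method of Stone (1965) to the nonlinear statistic $\mathsf H$.

**Lemma B.2.** *Let $x$ be nonlattice and let $y_N\to x$. Let $C_N$ be confusion matrices with $C_N/N\to P$, and let $W$ result from relabeling $C_N$ with parameter $y_N$. Put $S_N=\mathsf H(W)$ and $m_N=\mathsf H(\mathbb EW)$. There is $\sigma>0$, depending only on $P$ and $x$, such that $(S_N-m_N)/(\sigma\sqrt N)$ is asymptotically standard normal. Moreover, if $(m_N-u_N)/(\sigma\sqrt N)\to z$, then for every bounded interval $I$,*
$$\sqrt N\,\Pr(S_N-u_N\in I)\to|I|\,\varphi(z)/\sigma,$$
*where $\varphi$ is the standard normal density.*

*Proof.* Suppose $\bar W$ has the same row sums as $W$, and $\bar W/N$ is near $PM_x$. Then
$$\big|\mathsf H(W)-\mathsf H(\bar W)-\langle\nabla\mathsf H(\bar W),W-\bar W\rangle\big|\le C\|W-\bar W\|_2^2/N.\tag{5}$$
Indeed, the left side is the sum over rows of $W_{i+}$ times the Kullback–Leibler divergence between the normalized rows, and each divergence is at most the corresponding $\chi^2$ divergence.

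Let $L_N=\langle\nabla\mathsf H(\mathbb EW),W-\mathbb EW\rangle$. By (5), $\mathbb E|S_N-m_N-L_N|\le C$. The variable $L_N$ is a sum of independent bounded centered terms, and $\nabla\mathsf H(\mathbb EW)\to a(x)$. This gives the normal limit, with
$$\sigma^2=\sum_{i,t}P_{it}\operatorname{Var}_{j\sim(M_x)_{t\cdot}}a_{ij}(x)>0.$$

Let $\psi_N$ be the characteristic function of $S_N-m_N$. We claim that for every $\Lambda$,
$$\sqrt N\int_{-\Lambda}^{\Lambda}\big|\psi_N(t)-e^{-N\sigma^2t^2/2}\big|\,dt\to0.\tag{6}$$

Call a set of $k$ instances, one from each true class, a *team*. Its new labels $J_1,\dots,J_k$ are independent, and each takes every value with probability at least some $\eta_0>0$. For any coefficient matrix $a$, the characteristic function of $\sum_ia_{iJ_i}$ has squared modulus at most
$$\exp\Big(-\eta_0^2\sum_{i,j,j'}\big(1-\cos t(a_{ij}-a_{ij'})\big)\Big).$$
The sum divided by $t^2$ extends continuously to $t=0$. At $a=a(x)$ it is positive on $[-\Lambda,\Lambda]$, since $x$ is nonlattice. Hence the modulus is at most $e^{-c_1t^2}$ for $|t|\le\Lambda$ and all $a$ near $a(x)$.

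For $|t|\le N^{-1/3}$, replacing $S_N-m_N$ by $L_N$ changes $\psi_N(t)$ by $O(|t|)$. This contributes $O(N^{-1/6})$ to (6). There are $\Omega(N)$ disjoint teams, so the characteristic function of $L_N$ has modulus at most $e^{-c_2Nt^2}$. Dominated convergence in the variable $t\sqrt N$ handles this range.

For $N^{-1/3}\le|t|\le\Lambda$, choose $\nu=\lceil t^{-2}\log^2N\rceil=o(N)$ disjoint teams. Write $W=W'+W''$, where $W''$ counts their new labels, and condition on $W'$. Except with probability at most $1/N$, the matrix $\bar W=W'+\mathbb EW''$ satisfies $\bar W/N=PM_x+o(1)$. By (5) and the bound for teams,
$$|\psi_N(t)|\le e^{-c_1\log^2N}+\frac{C|t|\nu}{N}+\frac1N\le\frac{C'\log^2N}{N|t|}.$$
Its integral over this range is $O(\log^3N/N)$, and the Gaussian term is negligible there. This proves (6).

By Fourier inversion, (6) gives $\sqrt N\,\mathbb Ef(S_N-u_N)\to\sigma^{-1}\varphi(z)\int f$ for every continuous integrable $f$ with compactly supported Fourier transform. The indicator of $I$ lies between two such functions whose integrals are arbitrarily close (the Beurling–Selberg functions; see Vaaler, 1985). □

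### B.3 Proof of Theorem 2.4(i)

Fix directions satisfying Theorem 2.3 and Lemma B.1. Put $\theta_N=(P_N,c)$, and let $x_{N,s}\to x(v_s)$ be its stopping points.

**Lemma B.3.** *For every $K_0$ there is $\kappa>0$ such that the following holds for large $N$. If $\|y_s-x_{N,s}\|\le K_0/\sqrt N$ for all $s$, and $NP'$ is integral and is not a row permutation of $NP_N$, then for every $c'$,*
$$\max_s|A_N(\theta';y_s)-A_N(\theta_N;y_s)|\ge\kappa/\sqrt N.$$

*Proof.* Otherwise there is a sequence of counterexamples along which the maximum is $o(N^{-1/2})$. By the normal limit in Lemma B.2, each $A_N(\theta_N;y_s)$ stays away from $0$ and $1$. So does $A_N(\theta';y_s)$, and (4) gives $\Psi_{y_s}(\theta')=O(N^{-1/2})$. By (1), after permuting rows,
$$1\le D:=N\|\theta'-\theta_N\|_1=N\operatorname{dist}(\theta',\theta_N)=O(\sqrt N).$$

Join $\theta_N$ to $\theta'$ by at most $2D$ steps, staying within distance $D/N$ of $\theta_N$. Each step either moves one instance to another cell of the confusion matrix or changes the threshold by at most $1/N$.

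Fix $s$, let $\sigma$ be given by Lemma B.2 at $x=x(v_s)$, and put $z(\vartheta)=\sqrt N\,\Psi_{y_s}(\vartheta)/\sigma$. This quantity is bounded along the path. Let $\Gamma$ be the standard normal distribution function. We claim that each step changes
$$A_N(\vartheta;y_s)-\Gamma(z(\vartheta))$$
by $o(N^{-1/2})$, uniformly over the steps. It suffices to take the worst step for each $N$ and pass to a subsequence on which $z$, the cells involved and the rescaled step size converge.

For a change of threshold, the claim is immediate from Lemma B.2.

For a moved instance, compare each of the two datasets with the one from which that instance is deleted. Write $S,m$ and $S^-,m^-$ for the quantities of Lemma B.2 with and without it, and let $u$ be $N$ times the current threshold. Suppose the instance is in cell $(i,t)$. It receives label $j$ with probability $(M_x)_{tj}+o(1)$, independently of the other instances. Outside an event of probability $o(N^{-1/2})$, the other counts are within $N^{2/3}$ of their means, and then $S=S^-+a_{ij}(x)+o(1)$ uniformly. Lemma B.2 gives
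$$\Pr(S\ge u)-\Pr(S^-\ge u)=\frac{\varphi(z)}{\sigma\sqrt N}\Big(\sum_j(M_x)_{tj}\,a_{ij}(x)+o(1)\Big).$$
The sum in parentheses also equals $m-m^-+o(1)$. So the right side is
$$\Gamma\Big(\frac{m-u}{\sigma\sqrt N}\Big)-\Gamma\Big(\frac{m^--u}{\sigma\sqrt N}\Big)+o(N^{-1/2}).$$
Subtracting the two comparisons proves the claim.

Summing over the steps,
$$A_N(\theta';y_s)-A_N(\theta_N;y_s)=\Gamma(z(\theta'))-\Gamma(z(\theta_N))+o(D/\sqrt N).$$
By (1), some $s$ has $|z(\theta')-z(\theta_N)|\ge D/(C\sqrt N)$. Since $z$ is bounded and $D\ge1$, the left side has absolute value $\Omega(N^{-1/2})$ for that $s$. This is a contradiction. □

We now analyze Algorithm 1. Write $x_{N,s}=\tau v_s$. By concavity,
$$|\Psi_{tv_s}(\theta_N)|\ge(\log k-c)\,|t-\tau|\qquad(0\le t\le1).$$
Bisection queries only points of a grid with spacing between $\frac12N^{-1/2}$ and $N^{-1/2}$, each at most once. Apply (4) and a union bound over this grid. For a large constant $K_1$, with probability at least $1-\varepsilon/2$, every query with $|t-\tau|>K_1/\sqrt N$ on every ray is answered according to the sign of $\Psi_{tv_s}(\theta_N)$. The points $y_s$ then satisfy the hypothesis of Lemma B.3 for some $K_0$.

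By Hoeffding's inequality, $|\hat A_s-A_N(\theta_N;y_s)|<\kappa/(2\sqrt N)$ for all $s$, except with probability $2re^{-T\kappa^2/(2N)}$. This is at most $\varepsilon/2$ when $T\ge KN$ and $K$ is large. By Lemma B.3, every minimizer in step 3 then has the correct confusion matrix. □

### B.4 Proof of Theorem 2.4(ii)

We use the blanket decomposition of Balle et al. (2019). Since $P$ has no zero row or column, for large $N$ there are two instances with different true classes and different given labels $t,t'$. Exchange their correct labels. The rows of $P$ are distinct, so for large $N$ the new confusion matrix is not a row permutation of the old one. In each of the two affected rows, one given label has changed between $t$ and $t'$.

Consider one such row, with $N_i$ instances, and one query. Each of the other $N_i-1$ instances can be relabeled by first declaring it *blank* with probability $\eta$, in which case it receives a uniform label. Condition on which instances are blank and on the new labels of the non-blank ones.

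If there are $n$ blanks, what remains is the histogram $w$ of their labels together with that of the changed instance. Relative to $n+1$ uniform labels, its likelihood ratio is
$$\rho_t(w)=\frac{k}{n+1}\sum_j(M_\beta)_{tj}w_j\ge\eta.$$
Under uniform labels, $\rho_t-\rho_{t'}$ is an average of $n+1$ independent centered terms bounded by $k$. The $\chi^2$ divergence between the two histograms is therefore at most $k^2/(\eta(n+1))$.

Since $\mathbb E\frac1{n+1}\le1/(\eta N_i)$ and $N_i=\Omega(N)$, the Kullback–Leibler divergence between the two relabeled confusion matrices is $O(1/N)$. The same bound holds for the answer. By the chain rule and Pinsker's inequality, $\Omega(N)$ answers are needed to distinguish the two datasets. □

## C PROOF OF THEOREM 3.1

Let $u_i\in\mathbb R^{k-1}$ consist of the first $k-1$ entries of $q_iM$. Since $Q$ is invertible, $(u_1,\dots,u_k)$ are affine coordinates on $\mathcal M$, and each row of $\tilde Q$ is an affine combination of the $q_i$. So $F$ and $\tilde F$ are both sums of functions of the form $f(\sum_it_iu_i)$. Every such sum $G$ satisfies the ultrahyperbolic equations of John (1938):
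$$\frac{\partial^2G}{\partial u_{ia}\partial u_{jb}}=\frac{\partial^2G}{\partial u_{ib}\partial u_{ja}}.\tag{7}$$

*Step 1: choosing a point.* Let $S$ be the given hypersurface, on which $F=c$ and $\tilde F=\tilde c$. Put $a_i=\nabla f_i(u_i)$. The map $u\mapsto(a_1,\dots,a_k)$ is a local diffeomorphism, and $k\times(k-1)$ matrices of rank at most two have codimension $(k-2)(k-3)\ge2$. After reordering and shrinking $S$, we may therefore assume that $S$ is connected and that $a_1,a_2,a_3$ are linearly independent on it.

In particular, $g:=F-c$ has nonzero gradient. So locally $S=\{g=0\}$, and $\tilde F-\tilde c=\lambda g$ for an analytic function $\lambda$.

*Step 2: $\lambda$ is constant on $S$.* Put $b_i=\nabla_{u_i}\lambda$. Both $g$ and $\lambda g$ satisfy (7), so on $S$ the product rule gives
$$a_i\wedge b_j=a_j\wedge b_i\quad\text{for all }i,j.\tag{8}$$
Wedging with $a_i$ shows that $b_i\in\operatorname{span}(a_i,a_j)$ for distinct $i,j\le3$. Hence $b_i=x_ia_i$ for $i\le3$, with scalars $x_i$. Now (8) says that $x_i=-x_j$ for each of the three pairs, so $x_1=x_2=x_3=0$.

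For $j>3$, (8) then gives $a_1\wedge b_j=a_2\wedge b_j=0$, so $b_j=0$. Thus $\lambda$ equals a constant $\lambda_0$ on $S$.

*Step 3: $\lambda$ is constant everywhere.* The function $R=(\lambda-\lambda_0)g$ satisfies (7). If it is not identically zero, write $R=g^p\rho$, where $p\ge2$ and $\rho$ does not vanish identically on $S$. Substitute this in (7) with $i=1$ and $j=2$, divide by $g^{p-2}$, and restrict to $S$. We get
$$p(p-1)\rho\,a_1\wedge a_2=0,$$
a contradiction. By analytic continuation, $\tilde F-\tilde c=\lambda_0(F-c)$ on $\mathcal M$. Here $\lambda_0\ne0$, because $\tilde F$ is nonconstant.

*Step 4: the rows.* No $f_i$ is quadratic. By analyticity, there are $M\in\mathcal M$ and a vector $w$ with zero sum such that $D^3f_i(q_iM)[w,w,w]\ne0$ for every $i$. Differentiating the identity of Step 3 three times in the direction $\xi w^\top$ gives
$$\sum_{l=1}^k\tilde s_l\langle\tilde q_l,\xi\rangle^3=\sum_{i=1}^ks_i\langle q_i,\xi\rangle^3\qquad(\xi\in\mathbb R^k),$$
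with every $s_i\ne0$.

We finish with the classical uniqueness argument for such decompositions (Harshman, 1970). The partial derivatives of the right side span the $k$-dimensional space with basis $\langle q_i,\xi\rangle^2$. This space is contained in the span of the $k$ forms $\langle\tilde q_l,\xi\rangle^2$, so those forms are another basis of it.

Since the $q_i$ are linearly independent, the only rank-one forms in this space are multiples of a single $\langle q_i,\xi\rangle^2$. Hence the $\tilde q_l$ are proportional to the $q_i$ in some order. All of them are probability vectors, so $\tilde Q=Q$ up to row order. □
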